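# Adam without Stepsize Tuning under Generalized Smoothness of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is usually run without knowledge of the curvature or of the noise level, even when both grow along the trajectory. Jin et al. (2026a) proved a high-probability rate $\widetilde{\mathcal O}(d/\sqrt{\delta T}+d^2/T)$ for Adam under $L_0$–$L_p$ smoothness and a generalized second-moment ABC condition. Their theorem requires $p<2$ and a stepsize below a threshold determined by the problem constants and by $\delta$. We remove both requirements for the same algorithm, and we obtain the sharp rate. For every $p\ge0$, the problem-independent stepsize $1/\sqrt{dT}$, or any fixed multiple of it, gives the rate $\mathcal O(\sqrt{d/(\delta T)})$ with no logarithmic factor, simultaneously for all $\delta\gtrsim1/T$. For $p<1$ the bound holds for all $\delta$ and gives an expected rate $\mathcal O(\sqrt{d/T})$. For $p\ge1$, a two-dimensional hard instance shows that the threshold $1/T$ cannot be lowered. Finally, when tuning is allowed, we prove the rate $\sqrt{\min\{d,1/\delta\}/(\delta T)}$ at every confidence level and show that no stepsize improves its order.

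## 1 Introduction

Adam (Kingma and Ba, 2015) divides a momentum average by a coordinatewise estimate of the gradient scale. This normalization is widely credited for its tolerance to irregular objectives and poorly chosen stepsizes. A standard model of such objectives is $L_0$–$L_p$ smoothness, in which the local curvature may grow like the $p$-th power of the gradient norm (Zhang et al., 2020; Li et al., 2023b).

Jin et al. (2026a) analyzed Adam in this model using only conditional second moments of the stochastic gradients. With $\beta_2=1-1/T$ and stepsize $\alpha=\bar\alpha/\sqrt T$, their main theorem states that, with probability at least $1-\delta$,

$$
X:=\frac1T\sum_{t=1}^{T-1}\|\nabla f(\theta_t)\|^2=\widetilde{\mathcal O}\Big(\frac d{\sqrt{\delta T}}+\frac{d^2}T\Big).\tag{1}
$$

Their proof fixes a sublevel set and makes $\bar\alpha$ small enough for the worst curvature and noise on that set. Choosing $\bar\alpha$ therefore requires all the problem constants. Outside the smooth bounded-variance case, $\bar\alpha$ is of order $1/(d\log(1/\delta))$. The theorem is also restricted to $p<2$.

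This paper asks whether Adam needs any of these restrictions. We show that it does not, throughout the range of $\delta$ in which (1) gives a decaying bound. The growing part of the curvature matters only when the true gradient is large, and the fraction of such times is controlled by the quantity we are bounding. We let the run suffer a bounded number of harmful fluctuations at those times, and we prove that more of them occur with probability only $\mathcal O(1/T)$.

**Contributions.** We keep the algorithm, the calibration of $\beta_2$, the noise condition and the stationarity measure of Jin et al. (2026a).

- *Every prefactor and every exponent.* For every $p\ge0$ and every fixed value of $\bar\alpha\sqrt d$, we have $X=\mathcal O(\sqrt{d/(\delta T)})$ with probability at least $1-\delta$, for all $\delta\gtrsim1/T$.
- *A transition at $p=1$.* For $p<1$ we prove $\mathbb EX^2=\mathcal O(d/T)$, so no restriction on $\delta$ is needed. For $p\ge1$ there are instances with $X\ge T^{1/3}$ with probability $\Omega(1/T)$. For $p>1$ this happens in one fixed problem class, however small the fixed prefactor is.
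- *Sharp dependence on dimension and confidence.* A tuned prefactor gives $X=\mathcal O(\sqrt{\min\{d,1/\delta\}/(\delta T)})$ for every $\delta$. A matching lower bound holds for every prefactor.

| | Jin et al. (2026a) | This paper |
|---|---|---|
| Exponent | $0\le p<2$ | all $p\ge0$ |
| Prefactor $\bar\alpha$ | depends on the problem constants and, in general, on $\delta$ | any fixed multiple of $d^{-1/2}$ |
| Rate for $\delta\gtrsim1/T$ | $\widetilde{\mathcal O}(d/\sqrt{\delta T}+d^2/T)$ | $\mathcal O(\sqrt{d/(\delta T)})$ |
| Expected rate, $p<1$ | $\mathcal O(d\log T/\sqrt T+d^2\log^2T/T)$ | $\mathcal O(\sqrt{d/T})$ |

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 explains the arguments. Formal statements and complete proofs are in the appendices.

## 2 Related Work

Li et al. (2023a) and Hong and Lin (2024) analyze Adam under generalized smoothness with light-tailed noise. Jin, Liang and Zou (2026) obtain $\widetilde{\mathcal O}(1/\sqrt{\delta T})$ under global smoothness and bounded variance. The closest work is Jin et al. (2026a), which proves (1) and a one-dimensional lower bound $\Omega(1/\sqrt{\delta T})$ for fixed prefactors. Chezhegov et al. (2024) had earlier shown that an inverse power of $\delta$ is unavoidable for $\beta_2=1-1/T$. More recently, Jin et al. (2026b) determined the expected rates of this Adam family under heavy-tailed noise. Their results include a bound for every stepsize and a logarithm-free rate at finite variance, under global smoothness, a uniform noise budget and fixed dimension.

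Under $(L_0,L_1)$-smoothness, the AdaGrad analyses of Faw et al. (2023) and Wang et al. (2023) restrict the stepsize. Hübler et al. (2023) prove parameter-agnostic convergence for normalized momentum SGD, with a constant exponential in $L_1$. Wang et al. (2024) give a parameter-agnostic schedule for scalar-normalized Adam. We treat coordinatewise Adam with arbitrary polynomial growth of both curvature and noise.

We take the auxiliary sequence, the logarithmic energy bound and the de-preconditioning step from Jin, Liang and Zou (2026) and Jin et al. (2026a). Predictable surrogate stepsizes go back to Ward et al. (2020) and Défossez et al. (2022). Our gradient bound uses the penalization argument of Ekeland (1974). Our hard instances build on the persistent-denominator spike of Jin et al. (2026a) and on the staircases of Jin et al. (2026a,b). The new ingredients are the splitting of the curvature term, the weighted estimate for repeated crossings, and instances in which one coordinate is frozen while the others climb.

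## 3 Preliminaries

### 3.1 Adaptive Moment Estimation (Adam)

Fix $\beta_1\in[0,1)$, $\nu>0$, $\epsilon>0$ and $\theta_1\in\mathbb R^d$. Set $m_0=0$ and $v_0=\nu\mathbf 1$. For $t=1,\dots,T-1$, Adam receives a stochastic gradient $g_t$ at $\theta_t$ and computes, coordinatewise,

$$
\begin{aligned}
v_t&=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t, & m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
\lambda_t&=\alpha/(\sqrt{v_t}+\epsilon), & \theta_{t+1}&=\theta_t-\lambda_t\odot m_t.
\end{aligned}
$$

The same formula defines $\lambda_0$.

**Calibration.** Throughout, $T\ge2$, $\beta_2=1-1/T$ and $\alpha=\bar\alpha/\sqrt T$.

**Filtration.** The sample $g_t$ is $\mathscr F_t$-measurable, and $\mathbb E_{t-1}$ denotes expectation given $\mathscr F_{t-1}$. Norms are Euclidean.

### 3.2 Analytic Assumptions

**Assumption 3.1 (Lower boundedness).** $f^*:=\inf f>-\infty$.

**Assumption 3.2 ($L_0$–$L_p$ smoothness).** The function $f$ is $C^1$, and for some $L_0,L_p>0$ and $p\ge0$,

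$$
\|\nabla f(u)-\nabla f(u')\|\le(L_0+L_p\|\nabla f(u)\|^p)\|u-u'\|\qquad\text{whenever }\|u-u'\|\le1/L_p.
$$

**Assumption 3.3 (Generalized ABC inequality).** We have $\mathbb E_{t-1}g_t=\nabla f(\theta_t)$, and for some $A,B,C,\rho_1,\rho_2\ge0$,

$$
\mathbb E_{t-1}\|g_t\|^2\le A(f(\theta_t)-f^*)^{\rho_1}+B\|\nabla f(\theta_t)\|^{\rho_2}+C.
$$

These are the assumptions of Jin et al. (2026a) with the condition $p<2$ deleted. Deleting it enlarges the class. For example, for $p\ge1$, a staircase derivative that rises from $2^j$ to $2^{j+1}$ with slope $2^{pj}$, starting at $x=2j$, admits the exponent $p$ and no smaller one.

Our treatment of $p\ge2$ uses the fixed radius $1/L_p$ in Assumption 3.2. We make no claim under the weaker pointwise Hessian bounds studied by Li et al. (2023b) and Tyurin (2024).

## 4 Results

Write

$$
\Psi=f-f^*+1,\qquad z_1=\theta_1,\qquad z_t=\frac{\theta_t-\beta_1\theta_{t-1}}{1-\beta_1}\quad(t\ge2).
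$$

Order notation hides dependence on the fixed data

$$
\mathcal D=(L_0,L_p,p,A,B,C,\rho_1,\rho_2,\Psi(\theta_1),\beta_1,\nu,\epsilon),
$$

but never on $d$, $\delta$ or $T$. Assumptions 3.1–3.3 are in force. Appendix A contains the formal statements.

**Theorem 4.1 (Convergence without tuning, informal).** *Let $p\ge0$ and $\alpha=1/\sqrt{dT}$. There is a constant $K$ such that, for every $\delta\in[K/T,1)$, with probability at least $1-\delta$,*

$$
\max_{t\le T}\Psi(z_t)=\operatorname{polylog}(e/\delta),\qquad X=\mathcal O\Big(\sqrt{\frac d{\delta T}}\Big).
$$

*The same holds for every fixed multiple of this stepsize, with constants that depend on the multiple.*

For $\delta<K/T$, the right side of (1) is at least a positive constant.

**Theorem 4.2 (The range $p<1$, informal).** *If $p<1$, then Theorem 4.1 holds for all $\delta\in(0,1)$, and*

$$
\mathbb EX\le(\mathbb EX^2)^{1/2}=\mathcal O(\sqrt{d/T}).
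$$

**Theorem 4.3 (Tuned prefactors, informal).** *For all $p\ge0$, $d$, $T$ and $\delta\in(0,1)$, there is a prefactor, depending only on $\mathcal D,d,\delta,T$, for which, with probability at least $1-\delta$,*

$$
X=\mathcal O\Big(\min\Big\{1,\sqrt{\frac{\min\{d,1/\delta\}}{\delta T}}\Big\}\Big).
$$

### 4.1 Rate obstructions

**Proposition 4.1 (The threshold $1/T$, informal).** *Let $p\ge1$ and $\beta_1=0$, and fix $\bar\alpha>0$. There are two-dimensional instances with affine variance and $T$-independent data such that*

$$
\mathbb P(X\ge T^{1/3})=\Omega(1/T).
$$

*For $p>1$, the data do not depend on $\bar\alpha$ either.*

Thus, for $p>1$ and a fixed prefactor, the worst-case $(1-\delta)$-quantile of $X$ is bounded at $\delta=K/T$ and is polynomially large at $\delta=c/T$ for a small $c>0$. A fixed prefactor suffices down to confidence levels of order $1/T$, and no further.

**Proposition 4.2 (Dimension and confidence, informal).** *For small $\delta$, all $d$, large $T$ and every $\bar\alpha>0$, some smooth bounded-variance instance has*

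$$
X=\Omega\Big(\sqrt{\frac{\min\{d,1/\delta\}}{\delta T}}\Big)
$$

*with probability greater than $\delta$.*

In particular, for $\delta\le1/d$, tuning cannot improve the order of the untuned rate in Theorem 4.1.

## 5 Proof Sketch

### 5.1 Upper Bounds

**Gradient growth for every $p$.** Every ball of radius $1/L_p$ around $x$ contains a point whose gradient has norm at most $L_p\Psi(x)$. Applying Assumption 3.2 from that point bounds $\|\nabla f(x)\|$ by a polynomial in $\Psi(x)$.

**Splitting the curvature.** Let $q_t$ bound the squared normalized sample. The second-order term in the descent inequality is a multiple of

$$
q_t+\|\nabla f(z_t)\|^bq_t,\qquad b\ge2.
$$

The sum of the first part is logarithmic in the noise level, up to a variable with exponential tails. It is therefore logarithmic in the height reached so far, and it can be absorbed for any prefactor. The conditional means of the second part sum to a multiple of the average squared gradient, which is typically of order $T^{-1/2}$.

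**Repeated crossings.** We combine this second part with the martingale and bias terms, and record a crossing whenever their sum gains one unit. A crossing may raise the height to a fixed power, but seven crossings still leave it with moments of every order.

Crossings are likely only when the accumulator is large. We bound their probability after weighting by the normalized raw gradient energy. This weighting alters the law of only one sample, so it costs at most one crossing. It follows that seven crossings have probability $\mathcal O(1/T)$. The same weighting removes all logarithms from the de-preconditioning step.

**The range $p<1$.** Here one step changes the objective by a sublinear power of its height. An exponential supermartingale then controls the entire tail.

### 5.2 Hard Instances

For Proposition 4.1, a spike of probability $\Theta(1/T)$ places the first coordinate on a slope and nearly freezes it there. The gradient then stays large, which permits large curvature and large noise in the second coordinate. That coordinate climbs a staircase with constant conditional probability.

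For Proposition 4.2, a single spike freezes one coordinate and moves about $\min\{d,1/\delta\}$ others uphill. The height gained is released slowly through the frozen coordinate.

## 6 Conclusion

Under generalized smoothness of any order and second-moment ABC noise, Adam attains the sharp rate $\sqrt{d/(\delta T)}$ without knowledge of the problem constants or of $\delta$. The guarantee holds at all confidence levels for $p<1$. For $p\ge1$ it holds down to $\delta\asymp1/T$, and this threshold is sharp.

Our constants are not optimized, and they grow very quickly with $L_p$ and $\bar\alpha\sqrt d$. The lower bounds concern the calibration $\beta_2=1-1/T$ with fixed $\beta_1,\nu,\epsilon$. They do not apply to other calibrations or other algorithms.

## Appendix A. Formal Results

### A.1 Convergence bounds

**Theorem A.1 (Every prefactor).** *Let Assumptions 3.1–3.3 hold with any $p\ge0$. Let $\bar\alpha>0$ and $r\ge\max\{1,\bar\alpha\sqrt d\}$. There are constants $K,c>0$, depending only on $\mathcal D$ and $r$, and an event $\mathcal G$ such that*

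$$
\mathbb P(\mathcal G^c)\le\frac{K\bar\alpha^2}T,\qquad \mathbb E[X^2\mathbf 1_{\mathcal G}]\le\frac K{\bar\alpha^2T},\tag{2}
$$

*and, for all $U\ge1$,*

$$
\mathbb P\big(\mathcal G\cap\{\max_{t\le T}\Psi(z_t)>U\}\big)\le K\exp(-cU^c).\tag{3}
$$

*If $p<1$, one can take $\mathcal G$ to be the whole space.*

Theorems 4.1 and 4.2 follow by applying Markov's inequality to $X^2\mathbf 1_{\mathcal G}$.

**Theorem A.2 (Small prefactors).** *Let Assumptions 3.1–3.3 hold with any $p\ge0$. There are $K,c>0$, depending only on $\mathcal D$, such that for every $0<\bar\alpha\le c$ there is an event $\mathcal L$ with*

$$
\mathbb P(\mathcal L^c)\le K\min\{\bar\alpha^2,\,e^{-c/(\bar\alpha\sqrt d)}\},\qquad \mathbb E[X^2\mathbf 1_{\mathcal L}]\le\frac K{\bar\alpha^2T}.
$$

*On $\mathcal L$ we have $\max_{t\le T}\Psi(z_t)\le\Psi(\theta_1)+2$ and $X\le K$.*

Taking $\bar\alpha^{-1}$ of order $\sqrt d\log(e/\delta)$ gives the constant-height localization of Jin et al. (2026a), now for all $p$ and with a better rate.

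**Proof of Theorem 4.3.** Put

$$
\bar d=\min\{d,1/\delta\},\qquad \Gamma=\sqrt{\bar d/(\delta T)}.
$$

With $\bar\alpha$ a small multiple of $\sqrt\delta$, Theorem A.2 gives $X=\mathcal O(\min\{1,1/(\delta\sqrt T)\})$ with probability at least $1-\delta$. This suffices if $d\ge1/\delta$. It also suffices if $\Gamma^2\ge1/(2K)$, where $K\ge1$ is the constant of Theorem A.1 for $r=1$. In the remaining case $\bar d=d$, $\Gamma<1$ and $\delta T>2K$, so Theorem A.1 applies with $\bar\alpha=d^{-1/2}$. ∎

### A.2 Lower bounds

**Proposition A.1.** *Fix $p\ge1$, $\beta_1=0$ and $\bar\alpha,\nu,\epsilon>0$. There are $c>0$ and an objective on $\mathbb R^2$ satisfying Assumptions 3.1–3.2, with $f(\theta_1)=f^*$, for which the following holds. For every sufficiently large $T$, some oracle satisfying Assumption 3.3 with $A=0$, $B=2$, $\rho_2=2$, $C=1$ gives*

$$
\mathbb P(X\ge T^{1/3})\ge c/T.
$$

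*The constants $L_0=L_p$ depend only on $p$ if $p>1$, and only on $\bar\alpha$ if $p=1$.*

**Proposition A.2.** *There are $K,c>0$, depending only on $\beta_1,\nu,\epsilon$, with the following property. Let $d\ge1$, $0<\delta\le1/32$, $T\ge K\bar d\log^2(1/\delta)/\delta$ and $\bar\alpha>0$. Then some instance with $1$-Lipschitz gradient, initial gap at most $1$, and i.i.d. centered additive noise of variance at most $1$ satisfies*

$$
\mathbb P(X\ge c\,\Gamma)>\delta.
$$

The instances in Proposition A.2 satisfy Assumptions 3.1–3.3 for every $p$, with $L_0=L_p=B=C=1$, $A=0$ and $\rho_2=2$.

## Appendix B. Gradient growth and martingale tools

In Appendices B and C, the constants $K,a\ge1$ and $c>0$ depend only on $\mathcal D$ and $r$, and they may change between occurrences. Constants with subscripts are fixed.

**Lemma B.1 (Polynomial growth for every exponent).** *For every $R>0$ there are $K$, $a$ and $b\ge2$, depending only on $L_0,L_p,p,R$, such that whenever $\|y-x\|\le R$,*

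$$
\|\nabla f(y)-\nabla f(x)\|\le K(1+\|\nabla f(x)\|^b)\|y-x\|,\tag{4}
$$

$$
\Psi(y)+\|\nabla f(y)\|\le K\Psi(x)^a.\tag{5}
$$

*If $p<1$, then (4) also holds with $b=1$, and $\|\nabla f(x)\|\le K\Psi(x)^\gamma$ with $\gamma=1/(2-p)<1$.*

**Proof.** Put $G=1+\|\nabla f\|$. Assumption 3.2 gives

$$
G(u')\le(2+L_0/L_p)\,G(u)^{\max\{1,p\}}\qquad\text{if }\|u-u'\|\le1/L_p.\tag{6}
$$

Cut the segment from $x$ to $y$ into $\lceil RL_p\rceil$ equal pieces. Iterating (6) gives $G\le KG(x)^a$ along the segment. Adding the inequality of Assumption 3.2 over the pieces proves (4).

Next fix $\rho>0$, and minimize $f(u)+\Psi(x)\|u-x\|/\rho$ over the closed ball $\|u-x\|\le\rho$. On the boundary this function is at least $f^*+\Psi(x)>f(x)$, so a minimizer $x'$ is interior. Since the penalty is $\Psi(x)/\rho$-Lipschitz,

$$
\|x'-x\|<\rho,\qquad\|\nabla f(x')\|\le\Psi(x)/\rho.\tag{7}
$$

Take $\rho=1/L_p$ and apply (6) with $u=x'$ and $u'=x$. This gives $G(x)\le K\Psi(x)^{\max\{1,p\}}$. Hence $G\le K\Psi(x)^a$ along the segment, and integration proves (5).

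For $p<1$, Lemma C.3 of Jin et al. (2026a) states that, for all $x,y$,

$$
G(y)^{1-p}\le G(x)^{1-p}+(1-p)(L_0+L_p)\|y-x\|.\tag{8}
$$

Thus $G\le KG(x)$ along the segment, which gives (4) with $b=1$. Finally, use (7) with $\rho=\Psi(x)^{1-\gamma}$, and apply (8) to the pair $x',x$. Since $1-\gamma=(1-p)\gamma$, we obtain $G(x)^{1-p}\le K\Psi(x)^{(1-p)\gamma}$. ∎

In the next two lemmas, $y_t\ge0$ is adapted with $\mathbb E_{t-1}y_t\le1/T$, and

$$
Y=\sum_{t<T}y_t,\qquad N_n=\sum_{t\le n}\min\{1,y_t\},\qquad N=N_{T-1}.\tag{9}
$$

**Lemma B.2 (Weighted products).** *If $F_t\in[0,e]$ is adapted and $\mathbb E_{t-1}F_t\le1+2/T$, then*

$$
\mathbb E\Big[(1+Y)\prod_{t<T}F_t\Big]\le28.
$$

*In particular, $\mathbb E[(1+Y)e^N]\le28$.*

**Proof.** Successive conditioning gives $\mathbb E\prod_tF_t\le e^2$. Since $\mathbb E_{k-1}[y_kF_k]\le e/T$, it also gives $\mathbb E[y_k\prod_tF_t]\le e^3/T$. Sum over $k$ and use $e^2+e^3<28$. For the last claim, take $F_t=e^{\min\{1,y_t\}}\le1+2y_t$. ∎

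**Lemma B.3 (Repeated crossings).** *Let $D_t$ be square-integrable martingale differences, and let $R_t\ge0$ be adapted and integrable. Put*

$$
\Lambda_n=\sum_{t\le n}\mathbb E_{t-1}(D_t^2+R_t),\qquad \tau_0=0,
$$

$$
\tau_j=\inf\Big\{n:\ \tau_{j-1}<n<T,\ \sum_{t=\tau_{j-1}+1}^n(D_t+R_t)\ge1\Big\},\qquad\inf\varnothing=\infty.
$$

*Then, for $0<\mu\le1/4$,*

$$
\mathbb E\big[(1+Y)\mathbf 1\{\tau_7<\infty,\ \Lambda_{\tau_7}\le\mu\}\big]\le9(4\mu)^6.
$$

**Proof.** Let $\mathcal B_j=\{\tau_j<\infty,\ \Lambda_{\tau_j}\le\mu\}$. These events decrease in $j$, and $\mathcal B_j\in\mathscr F_{\tau_j}$.

The indicator $I_t=\mathbf 1\{t>\tau_{j-1},\ \Lambda_t\le\mu\}$ is predictable, and $\sum_tI_t\mathbb E_{t-1}(D_t^2+R_t)\le\mu$. On $\mathcal B_j$, either $\sum_tI_tR_t\ge1/2$ or $\max_n\sum_{t\le n}I_tD_t\ge1/2$. Markov's inequality and Kolmogorov's maximal inequality, applied conditionally, give

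$$
\mathbb P(\mathcal B_j\mid\mathscr F_{\tau_{j-1}})\le4\mu\,\mathbf 1_{\mathcal B_{j-1}}.\tag{10}
$$

In particular, $\mathbb P(\mathcal B_j)\le(4\mu)^j$.

Fix $t$ and $0\le j\le6$. The event $\mathcal A=\mathcal B_j\cap\{\tau_j<t\le\tau_{j+1}\}$ belongs to $\mathscr F_{t-1}$, and $y_t\mathbf 1_{\mathcal A}$ is $\mathscr F_{\tau_{j+1}}$-measurable. Applying (10) to the indices $j+2,\dots,7$ gives

$$
\mathbb E[y_t\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B_7}]\le(4\mu)^{6-j}\,\mathbb E[y_t\mathbf 1_{\mathcal A}]\le\frac{(4\mu)^{6-j}\,\mathbb P(\mathcal B_j)}T\le\frac{(4\mu)^6}T.
$$

The remaining part of $\mathcal B_7$ is $\mathcal B_7\cap\{\tau_7<t\}$. It belongs to $\mathscr F_{t-1}$ and contributes at most $(4\mu)^7/T$. Sum these eight contributions over $t$, and add $\mathbb P(\mathcal B_7)$. ∎

## Appendix C. Proof of Theorems A.1 and A.2

### C.1 Deterministic normalized estimates

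Put $\hat\beta=\beta_1/(1-\beta_1)$ and $\bar\lambda=2\bar\alpha/\sqrt{\nu T}$. Define

$$
\tilde\lambda_t=\frac{\alpha}{\sqrt{\beta_2v_{t-1}}+\epsilon},\qquad s_t=\lambda_t\odot g_t,\qquad u_t=\lambda_t\odot m_t,\qquad\phi_{t,i}=\frac{g_{t,i}^2}{Tv_{t,i}}\in[0,1],
$$

$$
q_t=\bar\alpha^2\sum_i\phi_{t,i},\qquad Q_n=\sum_{t\le n}q_t,\qquad S_n=\frac1T\sum_{t\le n}\|g_t\|^2.
$$

The vector $\tilde\lambda_t$ is predictable. The recursion gives $z_t=\theta_t-\hat\beta u_{t-1}$ and

$$
z_{t+1}-z_t=-s_t+\Delta_t,\qquad\Delta_t=\hat\beta(\lambda_{t-1}-\lambda_t)\odot m_{t-1}.
$$

**Lemma C.1.** *For $1\le t\le n<T$, the following inequalities hold on every path:*

$$
v_{t,i}\ge\frac14\Big(\nu+\frac1T\sum_{k\le t}g_{k,i}^2\Big),\qquad\frac{\alpha}{\sqrt{\nu+S_n}+\epsilon}\le\lambda_{t,i}\le\tilde\lambda_{t,i}\le\bar\lambda,\tag{11}
$$

$$
\|s_t\|^2\le q_t,\qquad \sum_i\phi_{t,i}\le\min\Big\{d,\frac{4\|g_t\|^2}{\nu T}\Big\},\tag{12}
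$$

$$
\|u_t\|^2\le4\max_{k\le t}q_k,\qquad\sum_{t\le n}\|u_t\|^2\le4Q_n,\tag{13}
$$

$$
(\tilde\lambda_{t,i}-\lambda_{t,i})|g_{t,i}|\le\frac{2\tilde\lambda_{t,i}\,g_{t,i}^2}{\sqrt{\nu T}},\tag{14}
$$

$$
\|\Delta_t\|\le\hat\beta\|u_{t-1}\|\Big(2\max_i\phi_{t,i}+\frac1T\Big),\qquad\|\Delta_t\|^2\le\hat\beta^2\Big(32q_t+\frac{2\|u_{t-1}\|^2}{T^2}\Big).\tag{15}
$$

**Proof.** Unroll $v_t$ and use $1/4\le\beta_2^j\le1$ for $0\le j\le T$. This gives (11) and (12), as well as $\lambda_{t,i}\le2\lambda_{k,i}$ for $k\le t$. By Jensen's inequality,

$$
u_{t,i}^2\le4(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}s_{k,i}^2.
$$

This proves (13). Since $|s_{k,i}|\le\bar\alpha$, it also gives $|u_{t,i}|\le2\bar\alpha$.

Because $\beta_2v_{t-1,i}=(1-\phi_{t,i})v_{t,i}$, we have

$$
0\le1-\lambda_{t,i}/\tilde\lambda_{t,i}\le1-\sqrt{1-\phi_{t,i}}\le\phi_{t,i}.
$$

Now $\phi_{t,i}\le\sqrt{\phi_{t,i}}\le2|g_{t,i}|/\sqrt{\nu T}$ gives (14).

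Finally, $\lambda_{t-1,i}\le\tilde\lambda_{t,i}\le(1+1/T)\lambda_{t-1,i}$. Hence $|\Delta_{t,i}|\le\hat\beta|u_{t-1,i}|(2\phi_{t,i}+1/T)$, and both bounds in (15) follow. ∎

By (12) and (13), all iterates lie in a deterministic compact set. This justifies the integrability used below.

### C.2 The energy inequality

Write $h_t=\nabla f(\theta_t)$, $w_t=\nabla f(z_t)$ and $\|x\|_t^2=\sum_i\tilde\lambda_{t,i}x_i^2$. Define

$$
\mathcal E_t=\tfrac14(\|w_t\|_t^2+\|h_t\|_t^2),\qquad W_n=\sum_{t\le n}\mathcal E_t,\qquad H_t=\max_{1\le k\le t}\big(\Psi(z_k)+W_{k-1}\big).
$$

The height $H_t\ge1$ is predictable and nondecreasing. From (11) we obtain the de-preconditioning inequality

$$
\frac1T\sum_{t\le n}(\|w_t\|^2+\|h_t\|^2)\le\frac{KW_n\sqrt{1+S_n}}{\bar\alpha\sqrt T}.\tag{16}
$$

In this subsection we assume only that $r\ge\max\{1,\bar\alpha\}$. Call a time $t$ *regular* if $q_k\le r^2$ for all $k<t$. Regularity is predictable, and all times are regular if $\bar\alpha\sqrt d\le r$.

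At a regular time, $\|u_{t-1}\|\le2r$, so $\|z_t-\theta_t\|\le2\hat\beta r$. If $t+1$ is regular, then also $\|z_{t+1}-z_t\|\le R:=(1+6\hat\beta)r$. Apply Lemma B.1 with this $R$, and then Assumption 3.3. We obtain $K_0,a_0\ge1$ such that $M_t:=K_0H_t^{a_0}$ satisfies, at regular times $t<T$,

$$
\|w_t\|,\|h_t\|\le M_t,\qquad\|w_t-h_t\|\le M_t\|u_{t-1}\|,\qquad\mathbb E_{t-1}\|g_t\|^2\le M_t^2.\tag{17}
$$

Since $\mathcal E_t\le\bar\lambda M_t^2$ and $\bar\lambda\le K$, these bounds and (5) give

$$
W_t\le KH_t^a\ \text{ if $t$ is regular},\qquad H_{t+1}\le KH_t^a\ \text{ if $t+1$ is regular}.\tag{18}
$$

**Lemma C.2.** *Let $D_t=\langle w_t,z_{t+1}-\mathbb E_{t-1}z_{t+1}\rangle$. There are $K_1,a_1$ such that the predictable variable*

$$
\pi_t=K_1H_t^{a_1}\Big[\frac{\bar\alpha}{\sqrt T}\Big(\mathcal E_t+\|u_{t-1}\|^2+\frac1T\Big)+\frac{\|u_{t-1}\|}T\Big]
$$

*has the following properties for $t,n<T$. If $t$ is regular, then*

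$$
\mathbb E_{t-1}D_t^2\le KM_t^4\Big(\frac{\bar\alpha\,\mathcal E_t}{\sqrt T}+\frac{\|u_{t-1}\|^2}T\Big)\le\pi_t.\tag{19}
$$

*If $t+1$ is regular, then*

$$
\Psi(z_{t+1})+\mathcal E_t\le\Psi(z_t)+D_t+K_1(1+\|w_t\|^b)q_t+\pi_t,\tag{20}
$$

*where $b\ge2$ is as in Lemma B.1. For $p<1$, (20) also holds with $b=1$. If $n$ is regular, then*

$$
\Pi_n:=\sum_{t\le n}\pi_t\le KH_n^a\,\frac{\bar\alpha(1+Q_n)+\sqrt{Q_n}}{\sqrt T}.\tag{21}
$$

**Proof.** By (12), (15), (17) and $\phi_{t,i}\le1$,

$$
\mathbb E_{t-1}\|\Delta_t\|^k\le KM_t^2\|u_{t-1}\|^k/T\qquad(k=1,2).\tag{22}
$$

Also $\langle w_t,s_t\rangle^2\le\|\tilde\lambda_t\odot w_t\|^2\|g_t\|^2\le4\bar\lambda\mathcal E_t\|g_t\|^2$. Bounding the conditional variance by the uncentered second moment proves the first inequality in (19). The second holds for large $K_1,a_1$, because $\|u_{t-1}\|\le2r$.

By unbiasedness and (14),

$$
\mathbb E_{t-1}s_t=\tilde\lambda_t\odot(h_t-\xi_t),\qquad\|\xi_t\|\le\|\xi_t\|_1\le\frac{2M_t^2}{\sqrt{\nu T}}.
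$$

Polarization and Young's inequality in the norm $\|\cdot\|_t$ give

$$
\begin{aligned}
-\langle w_t,\mathbb E_{t-1}s_t\rangle
&\le-\tfrac12\|w_t\|_t^2-\tfrac12\|h_t\|_t^2+\tfrac12\|w_t-h_t\|_t^2+\tfrac14\|w_t\|_t^2+\|\xi_t\|_t^2\\
&\le-\mathcal E_t+\bar\lambda M_t^2\|u_{t-1}\|^2+\frac{4\bar\lambda M_t^4}{\nu T}.
\end{aligned}
$$

By (22), $\langle w_t,\mathbb E_{t-1}\Delta_t\rangle\le KM_t^3\|u_{t-1}\|/T$.

If $t+1$ is regular, integrating (4) and using (12) and (15) gives

$$
\Psi(z_{t+1})\le\Psi(z_t)+\langle w_t,z_{t+1}-z_t\rangle+K(1+\|w_t\|^b)\Big(q_t+\frac{\|u_{t-1}\|^2}{T^2}\Big).
$$

The contribution of $\|u_{t-1}\|^2/T^2$ is at most $KM_t^b\|u_{t-1}\|/T$. Combining these estimates proves (20).

Finally, (21) follows from (13), (18) and $\sum_{t\le n}\|u_{t-1}\|\le2\sqrt{TQ_n}$. ∎

### C.3 Closing the descent between crossings

In Sections C.3–C.5 we have $\bar\alpha\sqrt d\le r$, so all times are regular. Put

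$$
y_t=\frac{\|g_t\|^2}{TM_t^2},
$$

and define $Y$, $N_n$ and $N$ by (9). Then $\mathbb E_{t-1}y_t\le1/T$ and $S_n\le M_n^2Y$.

**Lemma C.3.** *For $1\le n<T$, we have $Q_n\le K(1+\log H_n+N_n)$.*

**Proof.** Fix $i$ and put $V_t=T^{-1}\sum_{k\le t}g_{k,i}^2$. By (11),

$$
\phi_{t,i}\le\frac{4(V_t-V_{t-1})}{\nu+V_t}.
$$

By comparison with an integral, the times $t\le n$ with $V_t\le M_n^2$ contribute at most $4\log(1+M_n^2/\nu)$. At every other time $t\le n$, we have $V_t>M_n^2$ and $V_t-V_{t-1}\le M_n^2y_t$, so $\phi_{t,i}\le4\min\{1,y_t\}$. Sum over $i$ and use $\bar\alpha^2d\le r^2$. ∎

Take $b\ge2$ and set $R_t=K_1\|w_t\|^bq_t+\pi_t$. Define $\Lambda_n$ and $\tau_j$ from $D_t$ and $R_t$ as in Lemma B.3, and put

$$
\tau=\min\{\tau_7,T-1\},\qquad\mathcal G=\{\tau_7=\infty\}.
$$

**Lemma C.4.** *On every path, $H_{\tau+1}\le K(1+N)^a$.*

**Proof.** Let $\tau_{j-1}\le n<\min\{\tau_j,T\}$, and let $k\in[\tau_{j-1},n]$. Sum (20) over $\tau_{j-1}<t\le k$. The terms $D_t+R_t$ sum to less than one, so

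$$
\Psi(z_{k+1})+W_k\le H_{\tau_{j-1}+1}+1+K_1Q_n.
$$

Maximizing over $k$ and using Lemma C.3 gives

$$
H_{n+1}\le H_{\tau_{j-1}+1}+K(1+\log H_{n+1}+N).
$$

The function $K\log x-x/2$ is bounded above on $[1,\infty)$, whatever the size of $K$. Therefore

$$
H_{n+1}\le2H_{\tau_{j-1}+1}+K(1+N).
$$

If $\tau_j$ is finite, apply this with $n=\tau_j-1$, and then use $H_{\tau_j+1}\le KH_{\tau_j}^a$ from (18). Starting from $H_1=\Psi(\theta_1)$, at most seven repetitions prove the claim. ∎

### C.4 De-preconditioning and the exceptional event

Since $b\ge2$, (12) and (17) give

$$
\mathbb E_{t-1}[\|w_t\|^bq_t]\le KM_t^b\,\bar\alpha^2\|w_t\|^2/T.
$$

Together with (19), this yields

$$
\Lambda_n\le2\Pi_n+KM_n^b\,\frac{\bar\alpha^2}T\sum_{t\le n}\|w_t\|^2\le KH_n^a(1+N)\sqrt{1+Y}\,\frac{\bar\alpha}{\sqrt T}.
$$

For the second inequality, we bounded the gradient sum by (16) and (18). We bounded $\Pi_n$ by (21), Lemma C.3 and $\sqrt{Q_n}\le K\bar\alpha\sqrt{S_n}$. In both places we used $S_n\le M_n^2Y$.

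On $\mathcal G$ we have $\tau=T-1$. Lemma C.4 and (16) therefore provide an exponent $a_2$ such that

$$
\Lambda_\tau^2\le\frac{K\bar\alpha^2Z}T,\qquad X^2\mathbf 1_{\mathcal G}\le\frac{KZ}{\bar\alpha^2T},\qquad Z:=(1+N)^{a_2}(1+Y).\tag{23}
$$

Lemma B.2 gives $\mathbb EZ\le K$, which proves the second bound in (2). Lemma C.4 and $\mathbb Ee^N\le28$ prove (3).

It remains to bound $\mathbb P(\tau_7<\infty)$. For $\mu\le1/4$, let $\mathcal B(\mu)=\{\tau_7<\infty,\ \Lambda_\tau\le\mu\}$. Cauchy–Schwarz and Lemmas B.2 and B.3 give

$$
\mathbb E[Z\mathbf 1_{\mathcal B(\mu)}]\le\big(\mathbb E[(1+Y)(1+N)^{2a_2}]\big)^{1/2}\big(\mathbb E[(1+Y)\mathbf 1_{\mathcal B(\mu)}]\big)^{1/2}\le K\mu^3.
$$

By (23) and Markov's inequality,

$$
\mathbb P\big(\tau_7<\infty,\ \mu/2<\Lambda_\tau\le\mu\big)\le\frac{K\bar\alpha^2}{\mu^2T}\,\mathbb E[Z\mathbf 1_{\mathcal B(\mu)}]\le\frac{K\bar\alpha^2\mu}T.
$$

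Similarly, $\mathbb P(\Lambda_\tau>1/4)\le K\bar\alpha^2/T$. Since $\Lambda_\tau\ge\pi_1>0$, summing over $\mu=2^{-k}$ with $k\ge2$ gives $\mathbb P(\mathcal G^c)\le K\bar\alpha^2/T$. This proves Theorem A.1, except for its last assertion.

### C.5 The case $p<1$

Let $\gamma=1/(2-p)$ and $\omega=(1-\gamma)/2$. Fix $U\ge\Psi(\theta_1)$. Let $n$ be the first $t<T$ with $H_{t+1}>U$ or $N_t>U^\omega$, and let $n=T-1$ if there is no such time. This is a stopping time.

For $t\le n$ we have $H_t\le U$. Lemma B.1 then gives $\|w_t\|\le KU^\gamma$, and hence $|D_t|\le K_2U^\gamma$ for some $K_2\ge1$. Since $N_n\le U^\omega+1$, Lemma C.3 gives $Q_n\le KU^\omega$. By (21), there are $K_3,a_3$ with

$$
\Pi_n\le K_3U^{a_3}/\sqrt T.
$$

Suppose that $U\le U_T:=(\sqrt T/K_3)^{1/a_3}$, so that $\Pi_n\le1$. On the event $\{H_T>U,\ N\le U^\omega\}$, summing (20) with $b=1$ yields

$$
U<\Psi(z_{n+1})+W_n\le\Psi(\theta_1)+\sum_{t\le n}D_t+KU^{\gamma+\omega}+1.
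$$

Since $\gamma+\omega<1$, this forces $\sum_{t\le n}D_t\ge U/2$ once $U$ exceeds a constant.

Put $\hat D_t=\mathbf 1\{t\le n\}D_t/(K_2U^\gamma)$ and $F_t=\exp(\hat D_t-\mathbb E_{t-1}\hat D_t^2)$. Then $F_t\le e$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_{t-1}F_t\le1$. Moreover, $\sum_t\mathbb E_{t-1}\hat D_t^2\le\Pi_n\le1$. The two conclusions of Lemma B.2 now give

$$
\mathbb E[(1+Y)\mathbf 1\{H_T>U\}]\le28e^{-U^\omega}+28\exp\Big(1-\frac{U^{1-\gamma}}{2K_2}\Big).
$$

The left side is nonincreasing in $U$ and at most $2$. After adjusting constants, it is therefore at most $K\exp(-c\min\{U,U_T\}^\omega)$ for every $U\ge1$.

All the points $\theta_t,z_t$ lie within distance $KT$ of $\theta_1$. By (8), $H_T\le KT^a$ on every path. Thus $\{H_T>U\}$ is empty unless $T\ge(U/K)^{1/a}$, and in that case $U_T\ge cU^c$. Consequently,

$$
\mathbb E[(1+Y)\mathbf 1\{H_T>U\}]\le K\exp(-cU^c)\qquad(U\ge1).
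$$

This proves (3) on the whole space. It also bounds $\mathbb E[(1+Y)H_T^a]$ by a constant for every fixed $a$. By (16), $X^2\le KH_T^a(1+Y)/(\bar\alpha^2T)$. Taking expectations completes the proof of Theorem A.1. ∎

### C.6 Proof of Theorem A.2

Use Section C.2 with $r=1$ and $\bar\alpha\le1$. Put $U=\Psi(\theta_1)+2$, and let $\kappa\in(0,1]$ be a constant chosen below. Let $n$ be the first $t<T$ with $H_{t+1}>U$ or $Q_t>\kappa$, and let $n=T-1$ if there is no such time. Define

$$
\mathcal L=\{H_{n+1}\le U,\ Q_n\le\kappa\}.
$$

Every $t\le n$ is regular and has $M_t\le K$. Hence $\mathbb ES_n\le K$. On $\mathcal L$ we have $n=T-1$, so (16) and (17) give all the assertions except the bound on $\mathbb P(\mathcal L^c)$.

If $Q_n\le\kappa$, then $n+1$ is regular, and (20) and (21) give

$$
\Psi(z_{n+1})+W_n\le\Psi(\theta_1)+\sum_{t\le n}D_t+K(\sqrt\kappa+\bar\alpha).
$$

Here $K$ does not depend on $\kappa$. Choose $\kappa$ and the upper bound on $\bar\alpha$ so that the last term is at most one. Then

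$$
\mathcal L^c\subset\{Q_n>\kappa\}\cup\Big\{\sum_{t\le n}D_t>1\Big\}.\tag{24}
$$

For $t\le n$, (12), (19) and $\mathcal E_t\le K\bar\alpha/\sqrt T$ give

$$
\mathbb E_{t-1}q_t\le\frac{K\bar\alpha^2}T,\qquad\mathbb E_{t-1}D_t^2\le\frac{K(\bar\alpha^2+\|u_{t-1}\|^2)}T.
$$

Using (13), we get $\mathbb EQ_n\le K\bar\alpha^2$ and $\mathbb E(\sum_{t\le n}D_t)^2\le K\bar\alpha^2$. Hence $\mathbb P(\mathcal L^c)\le K\bar\alpha^2$.

For the exponential bound we may assume $\varrho:=\bar\alpha\sqrt d\le1$, since otherwise it is trivial after enlarging $K$. For $t\le n$, Lemma C.1 gives $q_t\le\varrho^2$, $\|u_{t-1}\|\le2\varrho$ and $|D_t|\le K_4\varrho$. Therefore $e^{q_t/\varrho^2}$ and $e^{D_t/(K_4\varrho)}$ both have conditional mean at most $1+K/T$. It follows that

$$
\mathbb Ee^{Q_n/\varrho^2}\le K,\qquad\mathbb E\exp\Big(\frac1{K_4\varrho}\sum_{t\le n}D_t\Big)\le K.
$$

Markov's inequality and (24) give $\mathbb P(\mathcal L^c)\le Ke^{-c/\varrho}$. ∎

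## Appendix D. Proof of Proposition A.1

Both lower bounds use the step function $\psi$ that equals $0$ on $(-\infty,0]$, equals $3s^2-2s^3$ on $[0,1]$, and equals $1$ on $[1,\infty)$. Its derivative is $6$-Lipschitz, takes values in $[0,3/2]$, and is at least $4/3$ on $[1/3,2/3]$.

In this appendix, constants may depend on $p,\bar\alpha,\nu,\epsilon$, but not on $T$.

**The objective.** Put $\sigma_j=2^j(8\epsilon+\sqrt\nu)$ for $j\ge0$. For $j\ge1$ put

$$
V_j=\Big(\nu+\sum_{i=1}^j\sigma_i^2\Big)^{1/2}\in[\sigma_j,2\sigma_j],\qquad \bar y_j=\bar y_{j-1}+\frac{\bar\alpha\sigma_j}{V_j},\qquad\bar y_0=0.
$$

Consecutive nodes $\bar y_j$ are at least $\bar\alpha/2$ apart. With $s_+=\max\{s,0\}$, set

$$
\Phi(s)=e^{s_+},\ \ \eta=30\quad(p=1),\qquad\qquad\Phi(s)=\exp(e^{s_+}-1),\ \ \eta=\frac{\min\{1,\bar\alpha\}^2}{100}\quad(p>1).
$$

Define

$$
\kappa(y)=\eta\sum_{j\ge0}\psi\Big(\frac{4(y-\bar y_j)}{\bar\alpha}\Big),\qquad f(x,y)=\int_0^{x+\kappa(y)}(\Phi(s)-1)\,ds,\qquad\theta_1=(0,0).
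$$

Then $f\ge0=f(\theta_1)$. On $[\bar y_j-\bar\alpha/4,\bar y_j]$ we have $\kappa=j\eta$ and $\kappa'=0$.

**Smoothness.** Write $\xi=x+\kappa(y)$. Then $\nabla f=(\Phi(\xi)-1)(1,\kappa'(y))$, so $\Phi(\xi)\le1+\|\nabla f\|$. The function $\kappa'$ is bounded by $k_1=6\eta/\bar\alpha$ and is Lipschitz with constant $k_2=96\eta/\bar\alpha^2$. For two points $u,u'$ with corresponding values $\xi,\xi'$, we have $|\xi-\xi'|\le(1+k_1^2)^{1/2}\|u-u'\|$ and

$$
\|\nabla f(u)-\nabla f(u')\|\le\big[(1+k_1^2)\sup\Phi'+k_2\Phi(\xi)\big]\|u-u'\|,
$$

where the supremum is taken between $\xi$ and $\xi'$.

If $p=1$ and $|\xi-\xi'|\le1$, the supremum is at most $e\Phi(\xi)$. If $p>1$, put $p'=(1+p)/2$. For $|\xi-\xi'|\le\log p'$, the supremum is at most

$$
p'e^{\xi_+}\exp(p'e^{\xi_+})\le K_p\Phi(\xi)^p,
$$

with $K_p$ depending only on $p$. Thus Assumption 3.2 holds for sufficiently large $L_0=L_p$. When $p>1$ we have $k_1,k_2\le1$, so this choice depends only on $p$.

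**The oracle.** Put $\eta_0=\min\{\eta,\bar\alpha/2\}$ and

$$
\mathcal R_j=[\bar\alpha-\eta_0,\bar\alpha]\times[\bar y_j-\bar\alpha/4,\bar y_j],\qquad G_j=\Phi(\bar\alpha+j\eta)-1.
$$

On $\mathcal R_j$ we have $\partial_yf=0$ and $0<\partial_xf\le G_j$. For $j\ge1$ we also have $\partial_xf\ge G_{j-1}$ there. For both choices of $\Phi$,

$$
2^{30j}\le G_j\le G_{j-1}^{9/8}\qquad\text{for all large }j.\tag{25}
$$

We can therefore fix $\gamma>0$ so small that $\gamma\le G_0/8$, $\gamma\le\eta_0/(8\bar\alpha)$, and

$$
8\sigma_0^2\gamma\,32^jG_j\le\min_{\mathcal R_j}\|\nabla f\|^2\qquad\text{for all }j\ge0.\tag{26}
$$

Let $J$ be the first index with $G_J\ge T^{2/3}$. For large $T$, (25) gives $G_J\le T^{3/4}$ and $2^J\le T^{1/40}$. Hence, for large $T$ and $0\le j\le J$,

$$
P_j:=\frac{\gamma4^jG_j}T\le\frac12,\qquad n_j:=\Big\lfloor\frac{\gamma T}{2^jG_j}\Big\rfloor\ge1,\qquad P_jn_j\ge\gamma^22^{j-1}.
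$$

At time $t$, the oracle adds the following noise to $\nabla f(\theta_t)$, using fresh randomness.

- At the origin, it adds $(T,0)$ or $(-T,0)$, each with probability $1/(2T^2)$.
- In $\mathcal R_j$ with $j\le J$, put $\zeta=\sqrt T\beta_2^{t/2}\sigma_{j+1}$. It adds $(0,-\zeta)$ with probability $P_j$, and $(0,2^j\zeta)$ with probability $2^{-j}P_j$.
- In all other cases it adds zero.

The noise is centered. Its variance is $1$ at the origin, and it is at most the left side of (26) in $\mathcal R_j$. Hence $\mathbb E_{t-1}\|g_t\|^2\le2\|\nabla f(\theta_t)\|^2+1$.

**Freezing the first coordinate.** The iterate stays at the origin until the first nonzero noise. With probability at least $c/T$, this noise occurs at a time $k\le T/4$ and equals $(-T,0)$. On this event $v_{k,1}\in[T,T+\nu]$. For large $T$ it follows that

$$
x_{k+1}\in[\bar\alpha-\eta_0/2,\bar\alpha],\qquad\lambda_{t,1}\le2\bar\alpha/T\quad(k\le t<T).
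$$

In particular, $\theta_{k+1}\in\mathcal R_0$.

**Climbing.** Stage $j$ begins on entry into $\mathcal R_j$. It succeeds if a nonzero noise occurs within $n_j$ queries and the first such noise is $(0,-\zeta)$. We check by induction that, along successful stages, the iterate waits in $\mathcal R_j$ and then moves to $\mathcal R_{j+1}$.

The first coordinate decreases, in total, by at most

$$
\sum_jn_j\frac{2\bar\alpha G_j}T\le4\bar\alpha\gamma\le\frac{\eta_0}2.
$$

It therefore remains in $[\bar\alpha-\eta_0,\bar\alpha]$.

The second coordinate moves only at spikes. If its $i$-th spike occurs at time $t$, then $v_{t,2}=\beta_2^tV_i^2$, and the jump equals

$$
\frac{\bar\alpha\sigma_i}{V_i+\epsilon\beta_2^{-t/2}}.
$$

This falls short of $\bar y_i-\bar y_{i-1}$ by at most $2\bar\alpha\epsilon/\sigma_i$. The shortfalls sum to at most $\bar\alpha/4$, which completes the induction.

Given the freezing event, stages $0,\dots,J$ therefore all succeed with probability at least

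$$
\prod_{j\ge0}\frac{1-\exp(-\gamma^22^{j-1})}{1+2^{-j}}>0.
$$

They take at most $\sum_jn_j\le2\gamma T/G_0\le T/4$ steps. The iterate thus reaches $\mathcal R_{J+1}$ by time $T/2+1\le T-1$. There $\|\nabla f\|\ge G_J\ge T^{2/3}$, so this iterate alone gives $X\ge T^{1/3}$. ∎

## Appendix E. Proof of Proposition A.2

Constants in this appendix depend only on $\beta_1,\nu,\epsilon$. By taking $K$ large in the hypothesis, we may assume that $T\ge8$, that $\Gamma\le1$, and that $\Gamma\log(1/\delta)$ is smaller than any prescribed constant.

**A single spike.** Let $\sigma\in[0,\infty)^d$ satisfy $\|\sigma\|^2\le1/(16\delta)$. Let the noise equal $\sqrt T\sigma$ or $-\sqrt T\sigma$, each with probability $8\delta/T$, and zero otherwise. Its variance is at most one.

Let $\mathcal S$ be the event that exactly one noise value before time $T$ is nonzero, that it occurs at a time $k\le T/2$, and that it equals $-\sqrt T\sigma$. Then

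$$
\mathbb P(\mathcal S)\ge\lfloor T/2\rfloor\frac{8\delta}T(1-16\delta)>\delta.
$$

Suppose that $\theta_1=0$ is stationary. On $\mathcal S$, every coordinate with $\sigma_i>0$ satisfies

$$
\theta_{k+1,i}\ge\frac{(1-\beta_1)\bar\alpha\sigma_i}{\sigma_i+\sqrt\nu+\epsilon},\qquad\lambda_{t,i}\le\frac{2\bar\alpha}{\sigma_i\sqrt T}\quad(t\ge k).\tag{27}
$$

In particular, there is a constant $c_0>0$ such that $\theta_{k+1,i}\ge c_0\bar\alpha$ whenever $\sigma_i\ge1/8$.

If $|\partial_if|\le\chi$ everywhere, then $\sum_t|m_{t,i}|\le\sum_t|g_{t,i}|\le\sqrt T\sigma_i+\chi T$. The total distance traveled by coordinate $i$ is then at most

$$
2\bar\alpha+2\bar\alpha\chi\sqrt T/\sigma_i.\tag{28}
$$

**Case 1: $\bar\alpha\le\bar d^{-1/2}$.** Put $\chi=\sqrt\Gamma/8\le1/8$. Let $f$ depend only on the first coordinate $x$, with

$$
-f'(x)=\big[\min\{x,\ \chi,\ \chi+1/(2\chi)-x\}\big]_+.
$$

The gradient is $1$-Lipschitz, the total decrease of $f$ is at most one, and $|f'|=\chi$ on $I=[\chi,1/(2\chi)]$. Put

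$$
\sigma_1=16\bar\alpha\chi^2\sqrt T=\frac{\bar\alpha}4\sqrt{\bar d/\delta}\le\frac1{4\sqrt\delta}.
$$

If $\sigma_1\le\sqrt\nu$, use no noise and start at $x=\chi$. The iterate moves to the right, in total by at most $2\bar\alpha\chi\sqrt{T/\nu}\le1/(8\chi)$. It stays in $I$, so $X\ge\chi^2/2$.

If $\sigma_1>\sqrt\nu$, start at $0$ and use $\sigma=(\sigma_1,0,\dots,0)$. On $\mathcal S$ all sampled gradients are nonpositive, so $x_t$ is nondecreasing. By (28),

$$
x_t\le2+1/(8\chi)\le1/(2\chi).
$$

Since $\bar\alpha=4\sigma_1\sqrt{\delta/\bar d}\ge4\sqrt\nu\,\delta$, (27) gives $x_{k+1}\ge c\delta$. Also $v_{t,1}\le\nu+\sigma_1^2+1$, so

$$
\lambda_{t,1}\ge\frac{c\bar\alpha}{\sigma_1\sqrt T}\ge\frac c{\Gamma T}.
$$

Because $|m_{t,1}|\ge(1-\beta_1)|g_{t,1}|$, we have $x_{t+1}\ge(1+c/(\Gamma T))x_t$ whenever $t>k$ and $x_t\le\chi$. As $\Gamma T\ge1$, the iterate enters $I$ within $\mathcal O(\Gamma T\log(1/\delta))\le T/8$ further steps. Thus $X\ge\chi^2/4=\Gamma/256$ on $\mathcal S$.

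**Case 2: $\bar\alpha>\bar d^{-1/2}$ and $d\ge2$.** Let $n=\min\{d-1,\lfloor1/\delta\rfloor\}\ge\bar d/2$. Take $\sigma_1=1/(8\sqrt\delta)$ and $\sigma_2=\dots=\sigma_{n+1}=1/8$, and let the other entries be zero.

Let $x$ be the first coordinate, and let $y$ be $n^{-1/2}$ times the sum of the next $n$ coordinates. Put

$$
\rho=c_0\bar\alpha\sqrt n,\qquad\ell=\max\big\{\rho,\ 12\bar\alpha,\ 3\rho(\bar\alpha\sqrt{\delta T})^{1/2}\big\},\qquad f=\frac{\rho^2}{16}\,\psi\Big(\frac y\rho\Big)\psi\Big(\frac23-\frac x\ell\Big).
$$

The origin is a global minimizer. Since $\ell\ge\rho$, the gradient is Lipschitz with constant at most $(6+9/4)/16<1$.

On $\mathcal S$, the spike takes $y$ to at least $\rho$. In that region $\partial_yf=0$, and the remaining momentum only increases $y$. Hence $y\ge\rho$ for the rest of the run.

Everywhere, $-3\rho^2/(32\ell)\le\partial_xf\le0$. So $x_t$ is nondecreasing, and (28) gives

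$$
0\le x_t\le2\bar\alpha+\frac{3\bar\alpha\rho^2\sqrt{\delta T}}{2\ell}\le\frac\ell3.
$$

Thus $|\partial_xf(\theta_t)|\ge\rho^2/(12\ell)$ for all $t>k$, and

$$
X\ge\frac{\rho^4}{576\,\ell^2}\ge c\,\bar\alpha^2\bar d\,\min\Big\{1,\frac1{\bar\alpha\sqrt{\delta T}}\Big\}\ge c\,\Gamma.
$$

**Case 3: $d=1$ and $\bar\alpha>1$.** Take $\sigma_1=1/(4\sqrt\delta)$, $\chi=c_0\bar\alpha/2$ and $f'(x)=\min\{x_+,\chi\}$. The origin is again a global minimizer.

On $\mathcal S$ we have $x_{k+1}\ge2\chi$. Since $m_t\le\chi$, (27) shows that each later step moves left by at most $8\chi\bar\alpha\sqrt{\delta/T}$. Hence $f'(x_t)=\chi$ for at least $\min\{T/4,\sqrt{T/\delta}/(8\bar\alpha)\}$ indices $t<T$. Therefore

$$
X\ge c\,\bar\alpha^2\min\Big\{1,\frac1{\bar\alpha\sqrt{\delta T}}\Big\}\ge c\,\Gamma.
$$

The three cases cover all $d\ge1$ and all $\bar\alpha>0$. ∎
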